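# ABC with the Unbiased MMD Can Select the Wrong Model below a Sharp Acceptance Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Bayesian computation (ABC) with statistical distances uses no summary statistics, so retaining a smaller fraction of the simulations is expected to bring it closer to the exact posterior. We show that this fails for the standard unbiased estimator of the maximum mean discrepancy (MMD). We consider a Gaussian kernel of fixed bandwidth and $n$ independent observations on a compact interval, with density bounded above and below. For a true point null tested against Neyman's smooth alternatives, with a Poisson prior on their degree, there is a sharp transition at the acceptance rate

$$q=\exp\left\{-\Big(\frac14+o(1)\Big)\frac{(\log n)^2}{\log\log n}\right\}.$$

Above this rate, and up to $q=1/3$, the ABC probability of the true model tends to one. At all rates below it, this probability tends to zero. The exact posterior recovers the true model, and so does ABC with the biased MMD estimator at every $q\le1/3$. At smaller quasi-polynomial rates, the failure also occurs against a change-point alternative and against almost every one-parameter exponential family drawn from a Gaussian series.

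## 1 Introduction

When competing models can be simulated but their likelihoods cannot be evaluated, ABC estimates their posterior probabilities from the simulated datasets closest to the observed one. If closeness is measured through summary statistics, the answer may be wrong however many simulations are run (Robert et al., 2011; Marin et al., 2014). Distances between empirical distributions offer a way out. For a continuous discrepancy that vanishes only when the two samples agree, ABC recovers the exact posterior as the tolerance decreases, under mild conditions on the likelihood (Bernton et al., 2019).

Grazian (2024) develops this approach for model selection. That paper gives a consistency theorem for the Wasserstein distance, for separated models and tolerances larger than the sampling error. Its experiments go further. They include nested models, set the tolerance at a small percentile of the simulated distances, and also use the unbiased estimator of the Gaussian-kernel MMD (Gretton et al., 2012), which Park et al. (2016) introduced to ABC. Lower percentiles are reported to give similar results. We ask how far a consistency guarantee can be extended to this combination.

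Existing theory does not answer the question. The concentration results of Legramanti et al. (2025) concern plug-in distances and tolerances above a Rademacher complexity. Nguyen et al. (2020) and Drovandi and Frazier (2022) note that the unbiased estimator can be negative, which casts doubt on its use as a discrepancy. Its sign, however, does not matter to a percentile rule, which only ranks the simulations. In forecasting, Lang et al. (2024) point out a related degeneracy: the unbiased continuous ranked probability score can leave one ensemble member unconstrained. We are not aware of earlier work showing that unbiasedness can reverse the choice of model.

We determine, to leading order in $\log(1/q)$, the acceptance rates at which ABC-MMD recovers the true null in a classical nested problem. The obstruction does not depend on the alternative. Below the critical rate, every accepted dataset fails a goodness-of-fit check that the observed dataset passes, and an exact copy of the observed dataset would be rejected. An alternative that can explain this artificial misfit is then preferred to the true model.

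Section 2 fixes the setting, and Section 3 states the main results. Section 4 treats two further alternatives, and Section 5 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 Notation and Setting

Let $U$ be the uniform law on $I=[-1,1]$, and write $\nu(f)=\int f\,d\nu$. The empirical measure of $\mathbf z\in I^n$ is $\hat\mu_{\mathbf z}$. Put

$$m=m_n=\frac{\log n}{\log\log n},\qquad \Lambda_n=m\log n .$$

We assume the following throughout.

- **(A1) (True Model):** The observations $\mathbf y=(y_1,\dots,y_n)$ are i.i.d. from a law $P_0$ on $I$ with $\kappa^{-1}\le dP_0/dU\le\kappa$. Model $M_0$ consists of $P_0$ alone.
- **(A2) (Alternative):** Model $M_1$ is an i.i.d. model of absolutely continuous laws on $I$, with a proper prior. Each model has prior probability $1/2$.
- **(A3) (Kernel):** The kernel is $g(x,x')=\exp\{-(x-x')^2/(2\sigma^2)\}$, with $\sigma>0$ fixed.

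Let $Q_0=P_0^{\otimes n}$ and $Q_1$ be the prior predictive laws of the two models, and let $Q=(Q_0+Q_1)/2$. The exact Bayes factor is $B_{10}=dQ_1/dQ_0$.

Let $L_0=1,L_1,L_2,\dots$ be the Legendre polynomials, orthonormal in $L^2(U)$. The misfit of a probability measure $\mu$ on $I$ is measured by

$$T_j(\mu)=\sqrt n\,\{\mu(L_j)-P_0(L_j)\},\qquad j\ge1,$$

and we write $T_j(\mathbf z)=T_j(\hat\mu_{\mathbf z})$. We call $\mathbf y$ *typical* if $\sum_{j\le3m}T_j(\mathbf y)^2\le\log n$. This sum has mean at most $3\kappa m$, so $\mathbf y$ is typical with probability tending to one.

### 2.2 Approximate Bayesian Computation with the MMD

ABC-MMD ranks simulated datasets $\mathbf z\sim Q$ by the signed value of the unbiased estimator

$$\mathcal D_u(\mathbf y,\mathbf z)=\frac1{n(n-1)}\sum_{i\ne j}\{g(y_i,y_j)+g(z_i,z_j)\}-\frac2{n^2}\sum_{i,j}g(y_i,z_j).$$

For an acceptance rate $q\in(0,1)$, the tolerance is the $q$-quantile of $\mathcal D_u(\mathbf y,\cdot)$ under $Q$. The ABC posterior probability $\pi_q(M_0\mid\mathbf y)$ is the probability of $M_0$ given acceptance.

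The biased estimator $\mathcal D_b$ includes the diagonal terms in the first sum and divides it by $n^2$. We denote the corresponding posterior probability by $\pi^b_q(M_0\mid\mathbf y)$.

## 3 ABC-MMD for Model Selection

### 3.1 The Accepted Datasets

Following Steinwart et al. (2006), define

$$w(x)=e^{-x^2/(2\sigma^2)},\qquad e_i(x)=w(x)\frac{(x/\sigma)^i}{\sqrt{i!}},\qquad \phi(x)=(e_i(x))_{i\ge0}\in\ell^2 .$$

Then $g(x,x')=\langle\phi(x),\phi(x')\rangle$ and $\|\phi(x)\|=1$. Write $\phi(\nu)=\int\phi\,d\nu$ and $S_{\mathbf z}=\sum_i\phi(z_i)$, and define the residual

$$v(\mu)=n\,\phi(\mu)-(n-1)\,\phi(\hat\mu_{\mathbf y}).$$

Completing the square gives

$$\mathcal D_u(\mathbf y,\mathbf z)=\frac{\|v(\hat\mu_{\mathbf z})\|^2}{n(n-1)}+c(\mathbf y),\qquad \mathcal D_b(\mathbf y,\mathbf z)=\frac{\|S_{\mathbf z}-S_{\mathbf y}\|^2}{n^2},$$

where $c(\mathbf y)$ does not depend on $\mathbf z$. The two acceptance regions therefore have the form

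$$\mathcal A_r=\{\mathbf z\in I^n:\|S_{\mathbf z}-(1-\tfrac1n)S_{\mathbf y}\|\le r\},\qquad \mathcal B_r=\mathcal B_r(\mathbf y)=\{\mathbf z\in I^n:\|S_{\mathbf z}-S_{\mathbf y}\|\le r\}.$$

Their centres are at distance at most one.

For $n\ge2$, both squared norms are nonconstant analytic functions of $\mathbf z$, so their laws under $Q_0$ and $Q$ have no atoms. If $r(q)$ is the smallest radius with $Q(\mathcal A_{r(q)})=q$, then

$$\pi_q(M_0\mid\mathbf y)=\frac{Q_0(\mathcal A_{r(q)})}{Q_0(\mathcal A_{r(q)})+Q_1(\mathcal A_{r(q)})}=\frac{Q_0(\mathcal A_{r(q)})}{2q}.\tag{1}$$

In particular $Q_0(\mathcal A_{r(q)})\le2q$. The same formula with $\mathcal B_r$ gives $\pi^b_q$.

**Theorem 3.1 (Misfit of the Accepted Datasets).** *Assume (A1) and (A3), and fix $\delta,K,\beta>0$. The following holds for all large $n$. Let $\mathbf y$ be typical, let $(1/4+\delta)\Lambda_n\le t\le(\log n)^\beta$, and suppose that $Q_0(\mathcal A_r)\le e^{-t}$. Then every probability measure $\mu$ on $I$ with $\|v(\mu)\|\le r$ satisfies*

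$$\max_{1\le j\le3m}T_j(\mu)^2>Kt/m .$$

The proof is in Appendix B. The theorem applies to $\mu=\hat\mu_{\mathbf z}$ for every accepted $\mathbf z$. Taking $K=4$ shows that $\mathbf y\notin\mathcal A_r$.

The mechanism can be read from the residual. The unbiased estimator asks $n$ simulated points to match a measure of total mass $n-1$. The surplus unit of mass cannot be removed, but its kernel norm can be reduced by distorting moments of order about $m$. Matching the moments of lower order has probability $\exp\{-(1/4+o(1))\Lambda_n\}$. Any further selectivity goes into the distortion.

### 3.2 A Sharp Threshold

Take for $M_1$ the single-term smooth alternatives (Neyman, 1937; Aerts et al., 2004),

$$dP_{j,\theta}\propto e^{\theta L_j}\,dP_0,\qquad \theta\sim U,\qquad \Pr(j)=p_j=\frac1{(e-1)\,j!},\quad j\ge1,\tag{2}$$

with $j$ and $\theta$ independent.

**Theorem 3.2 (Sharp Threshold for Model Selection).** *Assume (A1)–(A3), with $M_1$ given by (2). Fix $\delta\in(0,1/4)$ and $\gamma>0$. With probability tending to one:*

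1. *$\pi_q(M_0\mid\mathbf y)\ge1-n^{-1/7}$ for all $q$ with $e^{-(1/4-\delta)\Lambda_n}\le q\le1/3$;*
2. *$\pi_q(M_0\mid\mathbf y)\le n^{-\gamma}$ for all $q$ with $0<q\le e^{-(1/4+\delta)\Lambda_n}$;*
3. *$\pi^b_q(M_0\mid\mathbf y)\ge1-n^{-1/7}$ for all $q$ with $0<q\le1/3$, and the exact posterior probability of $M_0$ satisfies the same bound.*

The proof is in Appendix C. The constant $1/4$ depends on neither $P_0$ nor $\sigma$. Part 2 includes the limit $q\to0$ at a fixed large sample size, so ABC-MMD does not converge to the exact posterior. Part 3 shows that the cause is the bias correction and not the MMD itself.

The theorem also covers the finite algorithm that keeps the closest $N_0\ge1$ of $N$ simulations. Given the distance of rank $N_0+1$, the retained model labels are i.i.d. from $\pi_{\hat q}(\cdot\mid\mathbf y)$, where $\hat q\sim\mathrm{Beta}(N_0+1,N-N_0)$ (see Biau et al., 2015). Now $\log(\hat qN/N_0)$ is bounded in probability, and the bounds above are uniform in $q$. The same limits therefore hold with $q=N_0/N$, provided that $N\to\infty$ and $N_0/N\le1/4$.

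## 4 Parametric Examples

Theorem 3.1 does not involve $M_1$, so it applies to other alternatives. We give two, without optimizing the exponents.

In both, the sampling law differs from $P_0$ for almost every parameter value. The two predictive laws of an infinite sample are then mutually singular, so the martingale $B_{10}(\mathbf y)$ tends to zero almost surely. Thus the exact posterior recovers $M_0$.

### 4.1 Change-Point Hypothesis Test

Let $M_1$ allow one jump in the density relative to $P_0$:

$$dP_{a,\theta}\propto\exp(\theta\,\mathbf 1\{x\le a\})\,dP_0,\qquad a,\theta\sim U\ \text{independently}.$$

**Theorem 4.1 (Change-Point Alternative).** *Assume (A1)–(A3) with this alternative, and fix $\gamma>0$. With probability tending to one, $\pi_q(M_0\mid\mathbf y)\le n^{-\gamma}$ for all $q$ with $0<q\le\exp\{-(\log n)^5\}$.*

### 4.2 Exponential Family Hypothesis Test

Both preceding alternatives have a parameter that is unidentified under the null. This feature is not needed. Fix $\alpha\ge2$, let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables, and set

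$$s=\sum_{j\ge1}j^{-\alpha}\zeta_jL_j .$$

Almost surely, the series converges uniformly on $I$. The function $s$ is drawn once, independently of the data, and defines the regular one-parameter model

$$M_1:\quad dP_\theta\propto e^{\theta s}\,dP_0,\qquad\theta\sim U .$$

**Theorem 4.2 (Regular Alternatives).** *Assume (A1)–(A3) with this alternative, and fix a sequence $0<q_n\le\exp\{-(\log n)^{2\alpha+2}\}$. Then $\pi_{q_n}(M_0\mid\mathbf y)\to0$ in probability under the joint law of $(s,\mathbf y)$. Consequently, for almost every fixed $s$, ABC-MMD with acceptance rates $q_n$ is inconsistent.*

Both theorems are proved in Appendix D.

## 5 Conclusion

For the nested problem (2), ABC-MMD recovers the true null at acceptance rates down to $\exp\{-(1/4-\delta)\Lambda_n\}$, for every $\delta\in(0,1/4)$, and the constant $1/4$ cannot be increased. Beyond the threshold, running more simulations while retaining the same number turns a correct answer into a confident wrong one. Keeping the diagonal terms of the estimator removes the failure in this problem at no extra cost.

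The results are asymptotic and do not locate the transition at a given sample size. The threshold is smaller than every power of $n$, so it does not conflict with good performance at fixed percentiles. We have not treated unbounded or multivariate data, composite null models, or other kernels.

## Appendix A: Auxiliary Results

The positive constants $C$ and $c$ depend only on $\kappa$ and $\sigma$, and may change from line to line. The $o(1)$ terms may also depend on fixed parameters such as $\delta,\eta,K,\beta$, and are uniform in everything else. We always take $n$ large.

Stirling's formula gives, uniformly for $j=O(m)$ and for fixed $a>0$,

$$C^j=n^{o(1)},\qquad j!=n^{j/m+o(1)},\qquad \sum_{j>am}\frac{C^j}{\sqrt{j!}}\le n^{-a/2+o(1)},\qquad\sum_{j>am}\frac{C^j}{j!}\le n^{-a+o(1)}.$$

We use these estimates without comment. We also use three classical facts:

- $|L_j|\le\sqrt{2j+1}$ on $I$.
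- The absolute values of the monomial coefficients of $L_j$ sum to at most $\sqrt{2j+1}\,(1+\sqrt2)^j\le5^j$.
- A polynomial $p$ of degree at most $J$ satisfies $\max_I|p'|\le J^2\max_I|p|$ (the Markov brothers' inequality).

**Lemma A.1.** *Let $\psi_j=\int L_j\,\phi\,dU\in\ell^2$.*

*(a) We have $\|\psi_j\|\le C^j/\sqrt{j!}$, and $\phi(x)=\sum_{j\ge0}L_j(x)\psi_j$ locally uniformly for $x\in\mathbb C$.*

*(b) For $0\le j\le m$ and every signed measure $\nu$ on $I$ of total variation at most $2n$,*

$$|\nu(L_j)|\le n^{j/(2m)+o(1)}\|\phi(\nu)\|+n^{-1}.$$

*Proof.* (a) Rodrigues' formula and integration by parts give

$$\psi_j=\frac{\sqrt{2j+1}}{2^jj!}\int(1-x^2)^j\phi^{(j)}(x)\,U(dx).$$

Moreover,

$$\|\phi^{(j)}(x)\|^2=\partial_x^j\partial_{x'}^jg(x,x')\big|_{x'=x}=\sigma^{-2j}(2j-1)!!\le(2/\sigma^2)^jj!.$$

This proves the bound on $\|\psi_j\|$. Since $|L_j(x)|\le5^j\max(1,|x|)^j$, the series converges locally uniformly on $\mathbb C$. On $I$, its $i$th coordinate is the Legendre expansion of $e_i$. Both are entire, so they agree everywhere.

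(b) Expanding $1/w$ in a power series gives, for $i\le j$,

$$x^i=\sum_{l\ge0}\sigma^i\frac{\sqrt{(i+2l)!}}{2^l\,l!}\,e_{i+2l}(x).$$

On $I$, the terms with $l>3m$ contribute at most $\sum_{l>3m}(2\sigma^2)^{-l}/l!\le n^{-3+o(1)}$. Since $(i+2l)!\le2^{i+2l}\,i!\,4^l(l!)^2$, each remaining coefficient is at most $\sigma^i2^{i/2+l}\sqrt{i!}\le n^{j/(2m)+o(1)}$. Hence

$$|\nu(x^i)|\le n^{j/(2m)+o(1)}\|\phi(\nu)\|+n^{-2+o(1)}.$$

Summing over the monomials of $L_j$ costs a factor $5^j=n^{o(1)}$. ∎

**Lemma A.2.** *Fix $\beta>0$. Let $1\le J\le3m$, $T=(T_1(\mathbf z),\dots,T_J(\mathbf z))$, and $\mathcal R=\prod_{j\le J}[u_j-\lambda_j,u_j+\lambda_j]$, where $n^{-2}\le\lambda_j\le1$ and $|u|\le(\log n)^\beta$. Then*

$$C^{-J}e^{-C|u|^2}\prod_{j\le J}\lambda_j\;\le\;Q_0(T\in\mathcal R)\;\le\;C^J\prod_{j\le J}\lambda_j .$$

*Proof.* We use Fourier inversion and exponential tilting, keeping track of the dimension. Let $P$ be any law with $(2\kappa)^{-1}\le dP/dU\le2\kappa$. For $x\sim P$, let $X=(L_j(x)-P(L_j))_{1\le j\le J}$, with covariance $\Sigma$ and characteristic function $\chi$. Then $|X|\le4J$. Since $\mathrm{Var}_Pf=\min_bP((f-b)^2)$, the eigenvalues of $\Sigma$ lie in $[(2\kappa)^{-1},2\kappa]$.

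**(i) Bound on $\chi$.** For $\xi\ne0$, let $p=\sum_j\xi_jL_j$ and $\Delta=\max_I|p'|$. The polynomial $p$ has a zero in $I$ and $L^2(U)$ norm $|\xi|$, so $\Delta\ge|\xi|/2$.

As $|p''|\le J^2\Delta$, there is an interval $I'\subset I$ of length $1/(2J^2)$ on which $\Delta/2\le|p'|\le\Delta$. Its image $p(I')$ has length $l\ge\Delta/(4J^2)$. For a suitable phase $\omega$,

$$1-|\chi(\xi)|=P(1-\cos(p-\omega))\ge\frac c\Delta\int_{p(I')}(1-\cos(b-\omega))\,db\ge\frac c\Delta\big(l-2|\sin(l/2)|\big).$$

The last bracket is at least $c\,l\min(1,l^2)$. Thus

$$1-|\chi(\xi)|\ge cJ^{-6}\min(1,|\xi|^2).\tag{3}$$

**(ii) Boxes near the mean.** Let $W=n^{-1/2}\sum_{i\le n}X_i$ for independent copies $X_i$ of $X$. Let $\tilde W=W+n^{-3}\Gamma$, where $\Gamma$ is an independent standard normal vector. The characteristic function of $\tilde W$ is $\chi(\xi/\sqrt n)^ne^{-|\xi|^2/(2n^6)}$.

For $|\xi|\le n^{1/12}$, Taylor expansion shows that this equals $e^{-\xi^T\Sigma\xi/2}(1+O(J^3n^{-1/4}))$. By (3), the integral of its modulus over $|\xi|>n^{1/12}$ is at most

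$$(Cn^3)^J\exp(-cJ^{-6}n^{1/6})\le\exp(-n^{1/7}).$$

The corresponding integral of $e^{-\xi^T\Sigma\xi/2}$ is also at most $\exp(-n^{1/7})$. By Fourier inversion, the density of $\tilde W$ is uniformly within $C^Jn^{-1/5}$ of the $N(0,\Sigma)$ density. Since $C^J=n^{o(1)}$, it is at most $C^J$ everywhere and at least $C^{-J}$ on $[-2,2]^J$.

The probability that some coordinate of $n^{-3}\Gamma$ exceeds $n^{-2}/2$ in absolute value is at most $2Je^{-n^2/8}$. This is negligible compared with $C^{-J}n^{-2J}$. Hence $W$ falls in any box with half-widths $\lambda_j$ with probability at most $C^J\prod_j\lambda_j$. The probability is at least $C^{-J}\prod_j\lambda_j$ if the centre of the box lies in $[-1,1]^J$. Taking $P=P_0$ proves the upper bound.

**(iii) Tilting.** Let $X_0$ and $\Sigma_0$ correspond to $P_0$. Put $\vartheta=\Sigma_0^{-1}u/\sqrt n$ and $dP=Z^{-1}e^{\vartheta\cdot X_0}dP_0$, where $Z\ge1$ by Jensen's inequality.

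Since $|\vartheta\cdot X_0|\le n^{-1/2+o(1)}$, the law $P$ satisfies the density bounds above. The mean of $T$ under $P^{\otimes n}$ is within $n^{-1/2+o(1)}$ of $u$. So (ii) gives $P^{\otimes n}(T\in\mathcal R)\ge C^{-J}\prod_j\lambda_j$. On this event,

$$\frac{dQ_0}{dP^{\otimes n}}=Z^ne^{-\sqrt n\,\vartheta\cdot T}\ge\exp\{-\kappa|u|(|u|+\sqrt J)\},$$

which proves the lower bound. ∎

We finally record how misfit turns into a large Bayes factor. For bounded $f$, let $\Psi_f(\theta)=\log P_0(e^{\theta(f-P_0(f))})$ and

$$H_f(x)=\int\exp\{\theta\sqrt n\,x-n\Psi_f(\theta)\}\,U(d\theta).$$

The function $H_f$ is convex. Its value at $x=\sqrt n(\hat\mu_{\mathbf z}-P_0)(f)$ is the Bayes factor of the family $dP_\theta\propto e^{\theta f}dP_0$, $\theta\sim U$, against $P_0$.

If $2|\theta|\|f\|_\infty\le1$, then $\Psi_f(\theta)\le\theta^2\mathrm{Var}_{P_0}f$. Restrict the integral to those $\theta$ with the sign of $x$ and with $1\le|\theta|\sqrt{n/\log n}\le2$. For $\|f\|_\infty\le\log n$, this gives

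$$H_f(x)\ge\exp\big\{|x|\sqrt{\log n}-(1+4\,\mathrm{Var}_{P_0}f)\log n\big\}.\tag{4}$$

## Appendix B: Proof of Theorem 3.1

The main step shows that if one measure with small misfit is accepted, then the acceptance probability cannot be small. This measure may lie on the boundary of the acceptance region, so we first need a cheap direction that leads into the interior.

**Lemma B.1.** *Fix $\eta\in(0,1/10)$ and $\beta>0$, and let $J=\lfloor(1+6\eta)m\rfloor$. Let $\mathbf y$ be typical. Suppose that a probability measure $\mu$ on $I$ satisfies $\|v(\mu)\|\le\min(r,1)$ and $|T_j(\mu)|\le(\log n)^\beta$ for $j\le3m$. Then*

$$-\log Q_0(\mathcal A_r)\le\frac{(1+6\eta)^2}4\Lambda_n+C\sum_{j\le J}T_j(\mu)^2+Cm .$$

*Proof.* Put $\nu=n\mu-(n-1)\hat\mu_{\mathbf y}$ and $v=v(\mu)=\sum_{j\ge0}\nu(L_j)\psi_j$. The measure $\nu$ has mass $\nu(L_0)=1$ and total variation at most $2n$. For $j\ge1$,

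$$\nu(L_j)=\sqrt n\,\{T_j(\mu)-(1-1/n)T_j(\mathbf y)\}+P_0(L_j).\tag{5}$$

Hence $|\nu(L_j)|\le n^{1/2+o(1)}$ for $j\le3m$.

**(i) The residual is not small, but one of its coordinates is.** Lemma A.1(b) with $j=0$ gives $\|v\|\ge n^{-o(1)}$.

Let $k$ be the even integer in $[(1+\eta)m,(1+\eta)m+2)$. The $k$th coordinate of each $\psi_j$ is bounded by $\max_I|e_k|\le n^{-(1+\eta)/2+o(1)}$. Using this bound for $j\le3m$ and Lemma A.1(a) for $j>3m$, we get

$$|v_k|\le n^{-\eta/2+o(1)}+2n\sum_{j>3m}\sqrt{2j+1}\,\|\psi_j\|\le n^{-\eta/2+o(1)}.$$

**(ii) A unit of mass can be carried by that coordinate alone.** Let $a_k=(2\sigma^2)^{-k/2}/(k/2)!$ be the coefficient of $x^k$ in $1/w$. Divide the expansion in Lemma A.1(a) by $a_kw(x)$ and take the coefficient of $x^k$. With $\mathbf 1_k$ the $k$th unit vector of $\ell^2$, this gives

$$h:=\frac{\mathbf 1_k}{a_k\sigma^k\sqrt{k!}}=\sum_{j\ge0}b_j\psi_j,\qquad b_j=\frac{[x^k](L_j/w)}{a_k},\qquad b_0=1 .$$

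Now $a_k^2\sigma^{2k}k!=2^{-k}\binom k{k/2}\ge1/(k+1)$, so $\|h\|^2\le k+1$. Cauchy's estimate on the unit circle gives, for all $j$,

$$|b_j|\le C5^j/a_k\le5^jn^{(1+\eta)/2+o(1)}.$$

Let $\tau=n^{-\eta}$ and $v'=(1-\tau)v+\tau h$. By (i),

$$\|v'\|^2\le(1-\tau)\|v\|^2+2\tau\sqrt{k+1}\,|v_k|+\tau^2(k+1)\le\|v\|^2-n^{-\eta-o(1)}.$$

Since $\|v\|\le\min(r,1)$, it follows that

$$\|v'\|\le r-n^{-2\eta}.\tag{6}$$

**(iii) Datasets with residual close to $v'$.** Because $b_0=\nu(L_0)$, the terms with $j=0$ cancel in $v'-v$. Hence, for every $\mathbf z\in I^n$,

$$v(\hat\mu_{\mathbf z})-v'=\sqrt n\sum_{j\ge1}(T_j(\mathbf z)-u_j)\psi_j,\qquad u_j=T_j(\mu)+\frac{\tau(b_j-\nu(L_j))}{\sqrt n}.\tag{7}$$

For $j\le3m$ we have $|u_j-T_j(\mu)|\le n^{-\eta/2+o(1)}\le1$. For all $j$ we have $|T_j(\mathbf z)-u_j|\le C^j\sqrt n$.

Put $\lambda_j=n^{(j/m-1-6\eta)/2}$, which lies in $[n^{-2},1]$ for $j\le J$. Consider the events

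$$E_1=\{|T_j(\mathbf z)-u_j|\le\lambda_j\text{ for }1\le j\le J\},\qquad E_2=\{|T_j(\mathbf z)|\le n^{\eta/2}\text{ for }J<j\le3m\}.$$

On $E_1\cap E_2$, split the sum in (7) at $J$ and at $3m$. Lemma A.1(a) bounds its norm by

$$n^{-3\eta+o(1)}+n^{-5\eta/2+o(1)}+n^{-1/2+o(1)}<n^{-2\eta}.$$

By (6), $E_1\cap E_2\subset\mathcal A_r$.

Next,

$$\sum_{j=1}^J\log\frac1{\lambda_j}=\frac{\log n}{2m}\sum_{j=1}^J\{(1+6\eta)m-j\}\le\frac{(1+6\eta)^2}4\Lambda_n .$$

Lemma A.2 therefore gives the claimed bound for $-\log Q_0(E_1)$. This bound is at most a power of $\log n$, whereas Hoeffding's inequality gives $Q_0(E_2^c)\le\exp(-n^{\eta-o(1)})$. Thus $Q_0(\mathcal A_r)\ge Q_0(E_1)/2$. ∎

*Proof of Theorem 3.1.* Let $C_0$ be the constant in Lemma B.1, which does not depend on $\eta$ or $\beta$. Choose $\eta\in(0,1/10)$ so small that

$$(1-8C_0K\eta)(1/4+\delta)>(1+6\eta)^2/4 .$$

Since $t\ge(1/4+\delta)\Lambda_n$ and $\log n=o(\Lambda_n)$, the inequality

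$$t\le\frac{(1+6\eta)^2}4\Lambda_n+C_0(4\log n+8K\eta t)+C_0m\tag{8}$$

is false for large $n$.

Suppose first that $r\ge1$. Since $\|v(\hat\mu_{\mathbf y})\|=\|\phi(\hat\mu_{\mathbf y})\|\le1$ and $\mathbf y$ is typical, Lemma B.1 applies to $\hat\mu_{\mathbf y}$ and gives (8). Hence $r<1$.

Now suppose that $\|v(\mu)\|\le r$ and that $T_j(\mu)^2\le Kt/m$ for all $j\le3m$. For $j\le(1-\eta)m$, Lemma A.1(b) gives $|\nu(L_j)|\le n^{(1-\eta)/2+o(1)}$. By (5), $|T_j(\mu)|\le|T_j(\mathbf y)|+1$ for these $j$. At most $8\eta m$ other indices $j\le J$ remain, so

$$\sum_{j\le J}T_j(\mu)^2\le2\log n+2m+8K\eta t .$$

Lemma B.1 again gives (8), a contradiction. ∎

## Appendix C: Proof of Theorem 3.2

Put $n_k=2^kn$ for $k\ge0$. The next lemma adapts a covering argument from kernel regression (Devroye and Wagner, 1980).

**Lemma C.1.** *Uniformly over $k\ge0$, $r\ge1/n_k$, and finite measures $Q'$ on $I^n$ that do not depend on $\mathbf y$,*

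$$\mathbb E_{\mathbf y\sim Q_0}\frac{Q'(\mathcal B_{6r}(\mathbf y))}{Q_0(\mathcal B_r(\mathbf y))}\le n_k^{o(1)}\,Q'(I^n).$$

*Proof.* For every dataset, the coordinates of $S_{\mathbf z}$ with index above $5m_{n_k}$ have total norm at most $n_k^{-3/2+o(1)}\le r/4$. There are $d\le5m_{n_k}+1$ other coordinates. A ball of radius $6r$ in $\mathbb R^d$ is covered by $49^d=n_k^{o(1)}$ balls of radius $r/4$.

So, for each $\mathbf z$, the set $\mathcal B_{6r}(\mathbf z)$ can be partitioned into at most $49^d$ measurable sets $F$ such that $F\subset\mathcal B_r(\mathbf y)$ whenever $\mathbf y\in F$. Each of them contributes at most one to

$$\int_{\mathcal B_{6r}(\mathbf z)}\frac{Q_0(d\mathbf y)}{Q_0(\mathcal B_r(\mathbf y))}.$$

Integrate over $\mathbf z$ with respect to $Q'$ and apply Fubini's theorem. ∎

*Proof of Theorem 3.2.*

**(i) Proof of part 2.** Let $\mathbf y$ be typical and $q\le e^{-(1/4+\delta)\Lambda_n}$. Then $Q_0(\mathcal A_{r(q)})\le2q\le e^{-t}$ with $t=(1/4+\delta/2)\Lambda_n$.

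Fix $K$ and apply Theorem 3.1 with $4K^2$ in place of $K$. Every $\mathbf z\in\mathcal A_{r(q)}$ has $|T_j(\mathbf z)|\ge K\sqrt{\log n}$ for some $j\le3m$. For this $j$, we have $p_j\ge n^{-4}$ and $\mathrm{Var}_{P_0}L_j\le\kappa$. By (4),

$$B_{10}(\mathbf z)\ge p_jH_{L_j}(T_j(\mathbf z))\ge n^{K-5-4\kappa}.$$

Take $K=\gamma+5+4\kappa$. Integration gives $Q_1(\mathcal A_{r(q)})\ge n^\gamma Q_0(\mathcal A_{r(q)})$, and part 2 follows from (1).

**(ii) Separation of the predictive laws.** Let $R=\sqrt n\log n/8$, and put

$$G_0=\{\mathbf z:\|S_{\mathbf z}-n\phi(P_0)\|\le R\},\qquad G=\{\mathbf z:\|S_{\mathbf z}-n\phi(P_0)\|\le8R\}.$$

The squared norm has mean at most $n$ under $Q_0$, so $Q_0(G_0)\to1$. We claim that

$$Q_1(G)\le2n^{-1/5}.\tag{9}$$

Let $j\le m/2$. On $G$, Lemma A.1(b) gives $|T_j(\mathbf z)|\le n^{1/4+o(1)}$. For $|\theta|\le1$,

$$\frac d{d\theta}P_{j,\theta}(L_j)=\mathrm{Var}_{P_{j,\theta}}L_j\ge\kappa^{-1}e^{-2\sqrt{2j+1}}=n^{-o(1)}.$$

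So, if $|\theta|\ge n^{-1/5}$, the mean of $T_j$ under $P_{j,\theta}^{\otimes n}$ is at least $n^{3/10-o(1)}$ in absolute value. Its variance is at most $2j+1$. Chebyshev's inequality gives $P_{j,\theta}^{\otimes n}(G)\le n^{-3/5+o(1)}$. The remaining pairs $(j,\theta)$ have prior mass at most $n^{-1/5}+n^{-1/2+o(1)}$. This proves (9).

Since $Q_0(B_{10}\mathbf 1_G)=Q_1(G)$, with probability tending to one we have

$$\mathbf y\in G_0\qquad\text{and}\qquad B_{10}(\mathbf y)\le n^{-1/6}.\tag{10}$$

This proves the assertion about the exact posterior. From now on we work on the event (10). Then

$$G_0\subset\mathcal B_{2R}\subset\mathcal A_{2R+1}\subset\mathcal B_{2R+2}\subset G,\qquad Q(G_0)>1/3 .$$

Hence, for both estimators and all $q\le1/3$, the acceptance region has radius at most $2R+1$ and lies in $G$.

**(iii) Radii of at least $1/n$.** Apply Lemma C.1 with $k=0$ and $Q'=Q_1(G\cap\cdot)$ to the $O(\log n)$ radii $\rho=2^i/n\le2R+1$, $i\ge0$. By (9), Markov's inequality and a union bound, with probability tending to one all these radii satisfy $Q_1(G\cap\mathcal B_{6\rho})\le n^{-1/6}Q_0(\mathcal B_\rho)$. Choosing $\rho\le r<2\rho$ gives

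$$Q_1(G\cap\mathcal B_{3r})\le n^{-1/6}Q_0(\mathcal B_r)\qquad\text{for all }r\in[1/n,\,2R+1].\tag{11}$$

**(iv) Proof of part 1.** For $2\le r\le2R+1$ we have $\mathcal B_{r/2}\subset\mathcal A_r\subset G\cap\mathcal B_{3r/2}$. By (11),

$$Q_1(\mathcal A_r)\le n^{-1/6}Q_0(\mathcal A_r).\tag{12}$$

It remains to show that $r(q)\ge2$. Let $J=\lfloor(1-\delta)m\rfloor$. If $\mathbf z\in\mathcal A_2\subset\mathcal B_3$, then Lemma A.1(b), applied to $n(\hat\mu_{\mathbf z}-\hat\mu_{\mathbf y})$, gives

$$|T_j(\mathbf z)-T_j(\mathbf y)|\le n^{(j/m-1+\delta)/2},\qquad1\le j\le J .$$

For typical $\mathbf y$, inequality (12) and Lemma A.2 now yield

$$Q(\mathcal A_2)\le Q_0(\mathcal A_2)\le\exp\Big\{-\Big(\frac{(1-\delta)^2}4-o(1)\Big)\Lambda_n\Big\}<e^{-(1/4-\delta)\Lambda_n}.$$

So $r(q)>2$ throughout the range of part 1, and (12) proves that part.

**(v) Proof of part 3.** Radii $r\ge1/n$ are covered by (11). Any smaller positive radius lies in $[1/n_k,2/n_k)$ for some $k\ge1$. Write $Q_1=Q_k'+Q_k''$, where $Q_k'$ collects the components with $j\le m_{n_k}$.

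We have $Q_k''(I^n)\le n_k^{-1+o(1)}$. By Lemma C.1,

$$\mathbb E\sum_{k\ge1}\frac{Q_k''(\mathcal B_{2/n_k})}{Q_0(\mathcal B_{1/n_k})}\le\sum_{k\ge1}n_k^{-1+o(1)}=n^{-1+o(1)}.$$

So, with probability tending to one, $Q_k''(\mathcal B_r)\le n^{-1/2}Q_0(\mathcal B_r)$ for all $k\ge1$ and all $r\in[1/n_k,2/n_k)$.

For $Q_k'$, note that Lemma A.1(b) is deterministic and may be used with $n_k$ in place of $n$. For $\mathbf z\in\mathcal B_r$ and $j\le m_{n_k}$, it gives

$$\Big|\sum_iL_j(z_i)-\sum_iL_j(y_i)\Big|\le n_k^{-1/2+o(1)}\le1 .$$

Since $|\theta|\le1$, the likelihood ratio of each such component at $\mathbf z$ is at most $e$ times its value at $\mathbf y$. Hence $Q_k'(\mathcal B_r)\le eB_{10}(\mathbf y)Q_0(\mathcal B_r)$. By (10),

$$\frac{Q_1(\mathcal B_r)}{Q_0(\mathcal B_r)}\le en^{-1/6}+n^{-1/2}\le n^{-1/7}.\qquad∎$$

## Appendix D: Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Let $\mathbf y$ be typical and $\mathbf z\in\mathcal A_{r(q)}$. Theorem 3.1, with $t=(\log n)^5/2$ and $K=2$, gives an index $j\le3m$ with $T_j(\mathbf z)^2\ge(\log n)^5/m$.

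Define $Z(a)=\sqrt n\,(\hat\mu_{\mathbf z}-P_0)((-\infty,a])$, which vanishes outside $I$. Then

$$T_j(\mathbf z)=-\int_IL_j'(a)Z(a)\,da .$$

Since $L_j$ has at most $j$ monotone pieces, $\int_I|L_j'|\le2j\sqrt{2j+1}\le Cm^{3/2}$. Therefore some $a_0\in I$ satisfies

$$|Z(a_0)|\ge c\,(\log n)^{5/2}/m^2=c\sqrt{\log n}\,(\log\log n)^2 .$$

The function $Z$ is a nondecreasing function minus a $(\kappa\sqrt n/2)$-Lipschitz function. So $|Z|\ge|Z(a_0)|-\kappa$ on an interval of length $2/\sqrt n$, to the right of $a_0$ if $Z(a_0)>0$ and to the left otherwise. This interval lies in $I$, because $Z$ does not vanish on it, and it has prior mass $n^{-1/2}$.

Apply (4) to $f=\mathbf 1\{x\le a\}$ for $a$ in this interval. We obtain $B_{10}(\mathbf z)\ge n^{c(\log\log n)^2}\ge n^\gamma$ for every accepted $\mathbf z$. Integrate over $\mathcal A_{r(q)}$ and use (1). ∎

*Proof of Theorem 4.2.* Let $\mathbf y$ be typical, and let $r$ be the smallest radius with $Q_0(\mathcal A_r)=q_n/n$. Define

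$$\mu=\mathbb E_{Q_0}[\hat\mu_{\mathbf z}\mid\mathbf z\in\mathcal A_r].$$

Neither $r$ nor $\mu$ depends on $s$. By convexity, $\|v(\mu)\|\le r$. Theorem 3.1, with $t=(\log n)^{2\alpha+2}$ and $K=1$, gives $T_j(\mu)^2\ge t/m$ for some $j\le3m$.

Given $\mathbf y$, the variable

$$Z=\sqrt n\,(\mu-P_0)(s)=\sum_{j\ge1}j^{-\alpha}\zeta_jT_j(\mu)$$

is centred normal, with variance at least

$$(3m)^{-2\alpha}\,t/m=3^{-2\alpha}\log n\,(\log\log n)^{2\alpha+1}.$$

Hence $|Z|/\sqrt{\log n}\to\infty$ in probability. The norm $\|s\|_\infty$ is finite and does not depend on $n$. By Jensen's inequality and (4), with probability tending to one,

$$\frac{Q_1(\mathcal A_r)}{Q_0(\mathcal A_r)}=\mathbb E_{Q_0}\Big[H_s\big(\sqrt n(\hat\mu_{\mathbf z}-P_0)(s)\big)\,\Big|\,\mathbf z\in\mathcal A_r\Big]\ge H_s(Z)\ge2n .$$

On this event $Q(\mathcal A_r)>q_n$, so $r(q_n)\le r$. By (1),

$$\pi_{q_n}(M_0\mid\mathbf y)\le\frac{Q_0(\mathcal A_r)}{2q_n}=\frac1{2n}.$$

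This proves convergence in probability. Along a deterministic subsequence the convergence is almost sure, and Fubini's theorem gives the assertion for almost every $s$. ∎
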